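# Sharp Error Estimates for an Optimization Based Domain Decomposition Method for the Control of Poisson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error of the domain decomposition method of Gunzburger and Lee is estimated in terms of the control cost $\gamma$, the flux penalty $\delta$, the jump parameter $\sigma$, and the subdomain size $H$. For unconstrained controls, $0<\gamma\le1$, and uniformly Lipschitz partitions, the worst-case error in the norm of the objective functional is shown to be comparable to $\min\{1,(\delta+\gamma\sigma)/(\gamma^{1/2}\min\{H,\gamma^{1/4}\})\}$. Rates in $H^1$ are obtained for fixed $\gamma>0$. Then, controls in the unit ball of $L^p$, $2\le p\le\infty$, are considered, with $0\le\gamma\le1$ and $\delta,\sigma\le1$. For a fixed piecewise smooth partition of an $H^2$-regular domain, the worst-case error is comparable to $\sigma+\min\{\delta\gamma^{-3/8},\delta^{(5p-2)/(8p-2)}\}$. In the same geometry, the leading term of the error is found for $\gamma=0$, box constraints, and targets attained by a continuous control strictly inside the box.

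**Keywords**—Optimal control, Nonoverlapping domain decomposition, Penalty methods, Two-sided error estimates.

## 1. INTRODUCTION

We determine the accuracy of the method of Gunzburger and Lee [1] for the distributed control of Poisson's equation. The method treats the flux across the interface as an additional control and penalizes the jump of the state. Its error depends on four quantities:

- the weight $\gamma$ of the given control in the objective functional;
- the weight $\delta$ of the interface flux;
- the weight $1/\sigma$ of the jump; and
- the size $H$ of the subdomains.

The main result of [1], Theorems 4 and 5 there, concerns two planar subdomains and fixed $\gamma>0$. It gives convergence, without a rate, when first $\sigma\to0$ and then $\delta\to0$. Vanishing control costs are discussed in [1], but no convergence theorem is given for them. (The coupling strategy goes back to [2,3]. Convergence results for related problems are found in [4], for boundary control, and in [5], for sign-changing coefficients; see [6] for parabolic control. The analyses in [7,8] concern a different question, the contraction of Schwarz iterations for the exact optimality system.) We know of no earlier sharp estimate for the method of [1], and of none that is uniform in $\gamma$ or $H$.

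We replace the iterated limit by matching upper and lower bounds. For unconstrained controls, these are uniform in all four quantities and hold in any dimension $d\ge2$, for any number of uniformly Lipschitz subdomains. They give a necessary and sufficient condition for convergence uniformly over bounded sets of targets. For bounded controls, we reach $\gamma=0$. On a piecewise smooth partition of an $H^2$-regular domain, the order in $\sigma$ is then one, while the order in $\delta$ drops, to exactly $5/8$ for box constraints.

Several ingredients are classical. The first-order accuracy of a quadratic boundary penalty is familiar from [9] and, for control problems, from [10]. The length $\gamma^{1/4}$ is the usual singular perturbation scale [11]. The one-dimensional problem that gives our leading term is a variant of Fuller's problem [12], and we arrive at it by the standard scheme of $\Gamma$-convergence [13].

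Section 2 treats positive control costs: we prove existence, upper and lower bounds, and $H^1$ estimates. Section 3 treats bounded controls with costs that may vanish. Section 4 draws conclusions about the choice of the parameters.

## 2. FUNCTIONALS WITH A POSITIVE CONTROL COST

### 2.1. The Model Problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected Lipschitz domain, partitioned into $m\ge2$ connected Lipschitz subdomains $\Omega_i$. Let $H\in(0,1]$ and $M\ge1$ be such that each $H^{-1}\Omega_i$ has diameter at most $M$ and coincides, in the ball of radius $1/M$ about any of its boundary points, with a rotated epigraph of an $M$-Lipschitz function. Every finite Lipschitz partition qualifies for some $M$. Cross points and interior subdomains are allowed. Through Section 2.4, positive constants $c,C$ depend only on $\Omega$ and $M$.

The interface is $\Gamma_0=\Omega\cap\bigcup_i\partial\Omega_i$. Almost every point of it lies on exactly two boundaries $\partial\Omega_i$ and $\partial\Omega_k$, $i<k$. There, $n$ is the outer normal to $\Omega_i$ and $[\varphi]=\varphi|_{\Omega_i}-\varphi|_{\Omega_k}$. Norms and inner products without subscripts are those of $L^2(\Omega)$ or $L^2(\Gamma_0)$, according to the argument. Gradients are taken subdomain by subdomain. We use the standard bounds

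$$|\Gamma_0\cap B(x,r)|\le \frac{Cr^d}{\min\{r,H\}},\qquad \sum_i\|\varphi\|^2_{L^2(\partial\Omega_i)}\le C\left(\|\varphi\|\|\nabla\varphi\|+H^{-1}\|\varphi\|^2\right).\tag{1}$$

Let $V$ be the closure in $\prod_iH^1(\Omega_i)$ of the functions that vanish near $\partial\Omega$, and let $a(u,\varphi)=(\nabla u,\nabla\varphi)$. The elements of $V$ with zero jump form $H_0^1(\Omega)$. Let $A$ and $L$ be the self-adjoint operators in $L^2(\Omega)$ defined by $a$ on $H^1_0(\Omega)$ and on $V$, respectively. Thus, $A$ is the Dirichlet Laplacian, while $L$ has homogeneous Neumann conditions on both sides of $\Gamma_0$.

Let $K\subset L^2(\Omega)$ be closed and convex, with $0\in K$. In Sections 2.1 and 2.2, we also allow $\gamma=0$, provided $K$ is bounded. For a target $U\in L^2(\Omega)$, let

$$\mathcal J(u,f)=\frac12\|u-U\|^2+\frac\gamma2\|f\|^2 .$$

PROBLEM 1. Minimize $\mathcal J(A^{-1}f,f)$ over $f\in K$.

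The subdomain problems with source $f$ and common flux $g$ are

$$a(u,\varphi)=(f,\varphi)+(g,[\varphi]),\qquad\forall\,\varphi\in V.\tag{2}$$

We call $(u,f,g)\in V\times K\times L^2(\Gamma_0)$ *admissible* if it satisfies (2). For $\delta,\sigma>0$, let

$$\mathcal E(u,f,g)=\mathcal J(u,f)+\frac\delta2\|g\|^2+\frac1{2\sigma}\|[u]\|^2 .$$

PROBLEM 2. Minimize $\mathcal E$ over the admissible triples.

For $d=m=2$ and $K=L^2(\Omega)$, this is Problem 3 of [1], up to the normalization of $\delta$. We denote the solutions of Problems 1 and 2 by $(u^*,f^*)$ and $(u,f,g)$, and we measure the error by

$$E=\left(\|u-u^*\|^2+\gamma\|f-f^*\|^2\right)^{1/2},\qquad E_{\max}=\sup_{\|U\|\le1}E .$$

### 2.2. Interface Fluxes and the Existence of Optimal Solutions

Functions in $D(A)$ belong to $H^2_{\rm loc}(\Omega)$, so their normal derivatives on $\Gamma_0$ are defined. To estimate them up to $\partial\Omega$, we use two facts about a bounded Lipschitz domain $D$ of unit size with connected boundary. The constants depend only on its Lipschitz character.

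- If $z\in H^1(D)$ is harmonic and has trace in $H^1(\partial D)$, then the nontangential maximal function $\mathcal M(\nabla z)$ satisfies $\|\mathcal M(\nabla z)\|_{L^2(\partial D)}\le C\|z\|_{H^1(\partial D)}$; see [14,15].
- If a measure $\nu$ on $D$ satisfies $\nu(B(x,r))\le\Lambda r^{d-1}$ for all balls, then $\int_D|\nabla z|^2d\nu\le C\Lambda\|\mathcal M(\nabla z)\|^2_{L^2(\partial D)}$ for such $z$. This is Carleson's inequality [16, Chapter II], after flattening the boundary.

LEMMA 1. *Let $0<r\le1$ and $\Sigma_r=\{x\in\Omega:\operatorname{dist}(x,\Gamma_0)<r\}$. For all $v\in D(A)$,*

$$\|\partial_nv\|^2\le\frac{C}{\min\{r,H\}}\left(r^{-2}\|v\|^2+r^2\|Av\|^2_{L^2(\Sigma_r)}\right).\tag{3}$$

PROOF. Cover $\Gamma_0$ by balls $B$ of radius $c_0r$, centered on $\Gamma_0$, such that the balls $3B$ have bounded overlap. If $c_0<1/3$ is small, each $\Omega\cap2B$ lies in a domain $D\subset\Omega$ that is either a ball or the part of $\Omega$ in a coordinate cylinder. The size of $D$ is comparable to $r$, and its Lipschitz character is controlled by that of $\Omega$.

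Let $z\in H_0^1(D)$ with $\Delta z\in L^2(D)$, and rescale lengths by $1/r$. Write $z=z_1-z_2$, where $z_1$ is a cut-off Newtonian potential with $\|z_1\|_{H^2(\mathbb R^d)}\le C\|\Delta z\|_{L^2(D)}$, and $z_2$ is harmonic in $D$ with the same trace as $z_1$. That trace belongs to $H^1(\partial D)$. By (1), the rescaled surface measure of $\Gamma_0\cap D$ satisfies the Carleson condition with $\Lambda=Cr/\min\{r,H\}$. Apply the rescaled trace inequality in (1) to $\nabla z_1$, and the two facts above to $z_2$. In the original variables, we obtain

$$\int_{\Gamma_0\cap D}|\nabla z|^2\le \frac{Cr^2}{\min\{r,H\}}\|\Delta z\|^2_{L^2(D)}.$$

Now take $z=\chi v$, where $\chi\in C_c^\infty(2B)$ is a standard cutoff equal to one on $B$. Caccioppoli's inequality gives

$$\|\Delta z\|_{L^2(D)}\le C\left(\|Av\|_{L^2(\Omega\cap3B)}+r^{-2}\|v\|_{L^2(\Omega\cap3B)}\right).$$

Summing over the balls proves (3). ∎

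Taking $r=1$, we see that $N=\partial_nA^{-1}:L^2(\Omega)\to L^2(\Gamma_0)$ satisfies $\|N\|^2\le C/H$. We denote its adjoint by $N^\top$. Integration by parts and density give

$$a(v,\varphi)=(Av,\varphi)+(\partial_nv,[\varphi]),\qquad v\in D(A),\ \varphi\in V.\tag{4}$$

Thus, $(v,Av,\partial_nv)$ satisfies (2). So does $(\varphi,L\varphi,0)$ for $\varphi\in D(L)$. Moreover, (4) shows that every solution of (2) satisfies

$$(f,v)-(u,Av)=([u],\partial_nv)\quad\forall\,v\in D(A),\qquad\text{i.e.,}\qquad u=A^{-1}f-N^\top[u].\tag{5}$$

THEOREM 1. *Problems 1 and 2 have unique solutions.*

PROOF. The admissible triples form a nonempty closed convex set, on which $\|\nabla u\|^2=(f,u)+(g,[u])$. The sublevel sets of the continuous convex functional $\mathcal E$ are therefore bounded, and a minimizer exists. It is unique because $\mathcal E$ is strictly convex in $(u,g)$ and $u$ determines $f$. The same argument applies to Problem 1. ∎

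From now on, we write

$$e=u-u^*,\qquad h=f-f^*,\qquad j=[u],\qquad y=A^{-1}h=e+N^\top j,$$

$$g^*=\partial_nu^*,\qquad\lambda^*=A^{-1}(u^*-U),\qquad\mu^*=\partial_n\lambda^*,\qquad \|v\|_\gamma^2=\|v\|^2+\gamma\|Av\|^2 .$$

The solutions are characterized by

$$(\lambda^*+\gamma f^*,\tilde f-f^*)\ge0,\tag{6}$$

$$(u-U,\tilde u-u)+\gamma(f,\tilde f-f)+\delta(g,\tilde g-g)+\sigma^{-1}(j,[\tilde u]-j)\ge0,\tag{7}$$

for all $\tilde f\in K$ and all admissible $(\tilde u,\tilde f,\tilde g)$, respectively. Comparison with the zero triple, and (6) with $\tilde f=0$, give

$$2\mathcal J(u,f)\le\|U\|^2,\qquad 2\mathcal J(u^*,f^*)\le\|U\|^2,\qquad\|u^*\|_\gamma\le\|U\|,\qquad E\le2\|U\|.\tag{8}$$

LEMMA 2. *Let $Q^2=\delta\|g^*\|^2+\sigma\|\mu^*\|^2$. Then,*

$$E^2+\delta\|g\|^2+\sigma^{-1}\|j\|^2\le\delta(g,g^*)+(j,\mu^*)\le Q^2,\tag{9}$$

$$(e,y)+\gamma\|h\|^2\le-\delta(g,\partial_ny),\tag{10}$$

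$$(g-g^*,[\varphi])=(e,L\varphi)-(h,\varphi),\qquad\forall\,\varphi\in D(L).\tag{11}$$

PROOF. By (6), $(u^*-U,y)+\gamma(f^*,h)\ge0$. Since $e=y-N^\top j$, it follows that

$$(u-U,e)+\gamma(f,h)\ge E^2-(j,\mu^*).$$

Testing (7) with $(u^*,f^*,g^*)$ now gives the first inequality in (9). If $X^2$ denotes its left side, its right side is at most $XQ$. Hence, $X\le Q$, and the second inequality follows. Testing (7) with $(u-y,f^*,g-\partial_ny)$ and using (6) again gives (10). Finally, (11) is the difference of (2) and (4) with $v=u^*$. ∎

The jumps of elements of $V$ are dense in $L^2(\Gamma_0)$, as one sees by testing with $\psi1_{\Omega_i}$, $\psi\in C_c^\infty(\Omega)$. Since $D(L)$ is dense in $V$, the jumps occurring in (11) are dense as well.

### 2.3. Upper Bounds

For $0<\gamma\le1$, let

$$\ell=\min\{H,\gamma^{1/4}\},\qquad\Theta=\frac{\delta+\gamma\sigma}{\gamma^{1/2}\ell}.$$

Lemma 1 with $r=\gamma^{1/4}$ gives

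$$\|\partial_nv\|\le\kappa\|v\|_\gamma,\qquad\text{where }\kappa^2=\frac{C}{\gamma^{1/2}\ell}.\tag{12}$$

THEOREM 2. *Let $0<\gamma\le1$ and $\delta,\sigma>0$. For every closed convex $K$ containing zero,*

$$E\le C\left(\frac{\delta}{\gamma^{1/2}\ell}+\frac\sigma H\right)\|U\|.$$

*If $K=L^2(\Omega)$, then $E\le C\min\{1,\Theta\}\|U\|$.*

PROOF. Let $b=(\delta\kappa^2+\sigma\|N\|^2)\|U\|$. By (8) and (12), $Q^2\le b\|U\|$. By (9), both $\|N^\top j\|$ and $\delta\kappa\|g\|$ are then at most $b$. Since $\|y\|_\gamma\le E+b$, (10) yields $E^2-bE\le b(E+b)$. Hence, $E\le3b$, which is the first assertion.

Let $K=L^2(\Omega)$. Then $\lambda^*=-\gamma f^*$, so that $\|\lambda^*\|_\gamma^2=2\gamma\mathcal J(u^*,f^*)\le\gamma\|U\|^2$. Consequently, $Q^2\le\kappa^2(\delta+\gamma\sigma)\|U\|^2$. Variations in the directions $\pm(v,Av,\partial_nv)$ in (7), together with (5) and (6), give

$$(e,v)+\gamma(h,Av)=-\delta(g,\partial_nv),\qquad(h,v)-(e,Av)=(j,\partial_nv),\qquad v\in D(A).\tag{13}$$

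Give $L^2(\Omega)^2$ the inner product $(e,e')+\gamma(h,h')$. Since $A$ is self-adjoint, this space is the orthogonal sum of $\{(v,Av)\}$ and $\{(-\gamma Av,v)\}$. The indicated elements have norms $\|v\|_\gamma$ and $\gamma^{1/2}\|v\|_\gamma$. Thus, (12) and (13) bound the two projections of $(e,h)$, and

$$E^2\le\kappa^2\left(\delta^2\|g\|^2+\gamma\|j\|^2\right)\le\kappa^2(\delta+\gamma\sigma)Q^2\le\kappa^4(\delta+\gamma\sigma)^2\|U\|^2 .$$

Together with (8), this proves the second assertion. ∎

### 2.4. Lower Bounds

We need test functions that detect the interface at a prescribed scale, which may be smaller or larger than $H$.

LEMMA 3. *For each $0<r\le1$, there are $w\in C_c^\infty(\Omega)$ and $\varphi\in D(L)$ such that, with $v=r^2Aw$,*

$$\sum_{k=0}^3\|(r^2A)^kw\|+\|\varphi\|+r^2\|L\varphi\|\le C,\qquad\|[\varphi]\|^2\le \frac{C\min\{r,H\}}{r^2},\qquad|(\partial_nv,[\varphi])|\ge \frac c{r^2}.$$

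PROOF. Changing $r$ by a bounded factor changes only the constants. It therefore suffices to treat the ranges $r\le c_0H$ and $C_0H\le r\le c_0$, with $c_0$ small and $C_0$ large. In both, we take

$$w(x)=r^{-d/2}W\left(\frac{x-x_0}r\right),\qquad W\in C_c^\infty(B(0,1)),\qquad B(x_0,2r)\subset\Omega,$$

with $W$ from a fixed finite family. The bounds on $w$ then follow by scaling.

*The case $r\le c_0H$.* Each of $\Omega_1$ and $\Omega_2$ contains a ball of radius $cH$. Since $\Omega$ is a connected Lipschitz domain, their centers can be joined by a path that stays at distance at least $c'H$ from $\partial\Omega$. Let $x_0$ be a point where the path meets $\partial\Omega_1$. The set $G=r^{-1}(\Omega_1-x_0)\cap B(0,1)$ and its complement in $B(0,1)$ each contain a ball of a fixed radius $c_1$.

Consider the functions $\psi:B(0,1)\to[0,1]$ that equal one on some ball of radius $c_1$ and zero on another. They form a weak-$*$ compact subset of $L^\infty$. None of them is biharmonic, because biharmonic distributions are analytic. The weak-$*$ open sets $\{\psi:|\int\psi\Delta^2W|>1\}$ thus cover this subset, and finitely many suffice. Hence, we can choose $W$ from a fixed finite family so that $|\int_G\Delta^2W|>1$.

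Let $\varphi_0=r^{-d/2}\chi1_{\Omega_1}$, where $\chi\in C_c^\infty(B(x_0,2r))$ is a standard cutoff equal to one on $B(x_0,r)$. Then $a(v,\varphi_0)=0$, so (4) gives

$$|(\partial_nv,[\varphi_0])|=|(Av,\varphi_0)|>r^{-2}.$$

Put $\varphi=(1+\tau r^2L)^{-1}\varphi_0$, with $0<\tau<1$. As $\|\varphi_0\|+r\|\nabla\varphi_0\|\le C$, the spectral theorem gives

$$\|\varphi-\varphi_0\|\le C\tau^{1/2},\qquad\|\nabla(\varphi-\varphi_0)\|\le C/r,\qquad r^2\|L\varphi\|\le C/\tau .$$

By (1), $\|[\varphi-\varphi_0]\|^2\le C\tau^{1/2}/r$ and $\|[\varphi]\|^2\le C/r$. By (3), $\|\partial_nv\|\le Cr^{-3/2}$. Replacing $\varphi_0$ by $\varphi$ therefore changes the pairing by at most $C\tau^{1/4}r^{-2}$, and a small fixed $\tau$ gives the result.

*The case $C_0H\le r\le c_0$.* Fix $x_0\in\Omega$ and $W\ne0$. On each $\Omega_i$, let $\varphi$ be the mean of $v$. If $C_0>M$, then $\varphi$ vanishes near $\partial\Omega$, so $\varphi\in D(L)$ and $L\varphi=0$. Poincaré's inequality gives $\|\varphi-v\|\le CH/r$, and then (1) gives $\|[\varphi]\|^2=\|[\varphi-v]\|^2\le CH/r^2$. By (4),

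$$-(\partial_nv,[\varphi])=(Av,\varphi)\ge r^{-2}\left(\|\nabla\Delta W\|^2_{L^2}-CH/r\right),$$

which is at least $cr^{-2}$ for large $C_0$. ∎

THEOREM 3. *Let $K=L^2(\Omega)$. There are constants $c,C>0$, depending only on $\Omega$ and $M$, such that for all $0<\gamma\le1$ and $\delta,\sigma>0$,*

$$c\min\{1,\Theta\}\le E_{\max}\le C\min\{1,\Theta\}.$$

PROOF. Only the lower bound remains. Take $v=u^*$ in the first equation of (13) and $v=\lambda^*=-\gamma f^*$ in the second. By (8), both $\delta|(g,g^*)|$ and $|(j,\mu^*)|$ are at most $E\|U\|$. Thus, (9) gives

$$\delta\|g\|^2+\sigma^{-1}\|j\|^2\le2E\|U\|.\tag{14}$$

For $\varphi\in D(L)$, variations in the directions $\pm(\varphi,L\varphi,0)$ give

$$(u-U,\varphi)+\gamma(f,L\varphi)+\sigma^{-1}(j,[\varphi])=0.$$

Equation (4) for $\lambda^*$ gives the same identity with $u^*,f^*,\mu^*$ in place of $u,f,j/\sigma$. Hence,

$$(\mu^*-j/\sigma,[\varphi])=(e,\varphi)+\gamma(h,L\varphi).\tag{15}$$

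Let $r=\gamma^{1/4}$, and take $w,v,\varphi$ from Lemma 3. For the target $U=v+\gamma A^2v$, we have $\|U\|\le C$, $u^*=v$, and $g^*=\partial_nv$. By (11) and (14),

$$c\le r^2|(g^*,[\varphi])|\le CE+C\left(\frac{Er^2\ell}\delta\right)^{1/2}.$$

Thus, $E\ge c\min\{1,\delta/(r^2\ell)\}$ for this target.

For the target $U=w+\gamma A^2w$, we have $\|U\|\le C$, $u^*=w$, and $\mu^*=-r^2\partial_nv$. By (15) and (14),

$$c\le|(\mu^*,[\varphi])|\le CE+C\left(\frac{E\ell}{\sigma r^2}\right)^{1/2}.$$

Thus, $E\ge c\min\{1,\sigma r^2/\ell\}$ for this target. The solutions depend linearly on $U$, and $\Theta=\delta/(r^2\ell)+\sigma r^2/\ell$, so the theorem follows. ∎

### 2.5. The Interface Optimality System and Convergence in $H^1$

From here on, the partition is fixed and constants may depend on it.

Let $\xi$ be the jump of an element of $V$. The element with jump $\xi$ and least energy is $a$-orthogonal to $H_0^1(\Omega)$, so it equals $-N^\top\xi$ by (4). The form $a(N^\top\xi,N^\top\xi)$ is densely defined in $L^2(\Gamma_0)$. It is closed because $N^\top$ is bounded and $V$ is complete. Let $S\ge0$ be the associated self-adjoint operator. By (4) and (5), equation (2) is equivalent to

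$$j=[u]\in D(S),\qquad u=A^{-1}f-N^\top j,\qquad g=Nf+Sj .$$

Let $\mu=N(u-U)$. Variations in the directions $\pm(-N^\top\xi,0,S\xi)$, $\xi\in D(S)$, in (7) show that $g\in D(S)$ and $j+\sigma\delta Sg=\sigma\mu$. Set

$$\varepsilon=(\sigma\delta)^{1/2},\qquad R=(1+\varepsilon^2S^2)^{-1}.$$

Solving the two equations for $j$ and $g$ by the spectral theorem, we find

$$j=\sigma R\mu-\varepsilon^2SRNf,\qquad g=RNf+\sigma SR\mu,\qquad\|S^\beta R\|\le\varepsilon^{-\beta}\quad(0\le\beta\le2).\tag{16}$$

These formulas also hold for $\gamma=0$ and bounded $K$.

We call the decomposition *regular* if the following two conditions hold.

- $D(A)\subset H^2(\Omega)$. This is true if $\Omega$ is convex or of class $C^{1,1}$; see [17].
- Up to a null set, $\Gamma_0$ is a finite disjoint union of *faces*. Each face is relatively open in $\Gamma_0$, separates a fixed pair of subdomains, and is a relatively compact Lipschitz subdomain of a smooth hypersurface.

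Partitions of a convex polygon into Lipschitz polygons are regular. This includes the partition used in the experiments of [1].

LEMMA 4. *For a regular decomposition, $N$ is compact, and $S^sN$ is bounded for $0\le s<1/2$.*

PROOF. Let $F\subset\partial\Omega_i$ be a face and $\xi\in C_c^\infty(F)$. Extend $\xi$ by zero to $\partial\Omega_i$, lift it to $H^1(\Omega_i)$, and extend the lifting by zero to the other subdomains. The result lies in $V$, because it differs from a lifting that vanishes near $\partial\Omega$ by an element of $H_0^1(\Omega_i)$. Therefore, $\|S^{1/2}\xi\|\le C\|\xi\|_{H^{1/2}_{00}(F)}$.

For $s<1/2$, we have $[L^2(F),H^{1/2}_{00}(F)]_{2s}=H^s(F)$; see [18]. By density and interpolation, extension by zero maps $H^s(F)$ boundedly into $D(S^s)$. Finally, $H^2$ regularity implies that $N$ is bounded into $H^{1/2}(F)$ for each face. Both assertions follow. ∎

THEOREM 4. *Fix $0<\gamma\le1$. Let $s=0$ for a general Lipschitz partition, and let $0\le s<1/2$ for a regular decomposition. For every closed convex $K$ containing zero and all $\delta,\sigma>0$,*

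$$\|f-f^*\|+\sum_i\|u-u^*\|_{H^1(\Omega_i)}\le C_{\gamma,s}\left(\delta+\sigma+(\sigma+\varepsilon)\varepsilon^{s-1/2}\right)\|U\|.$$

PROOF. Theorem 2 bounds $\|e\|$ and $\|h\|$. Moreover,

$$\|\nabla e\|\le\|\nabla y\|+\|\nabla N^\top j\|\le C\|h\|+\|S^{1/2}j\|.$$

By (16), $\|S^{1/2}j\|\le\sigma\varepsilon^{s-1/2}\|S^s\mu\|+\varepsilon^{s+1/2}\|S^sNf\|$. Now use (8) and the boundedness of $S^sN$. ∎

REMARK. Letting $\sigma\to0$ and then $\delta\to0$ recovers the convergence to $(u^*,f^*)$ proved in [1]. The $H^1$ error is $O(\delta)$ if $\sigma\le\delta^3$ on any Lipschitz partition, and if $\sigma\le\delta^2$ on a regular one.

## 3. BOUNDED CONTROLS WITH VANISHING COST

### 3.1. Estimates Uniform in the Control Cost

Let $K$ be the closed unit ball of $L^p(\Omega)$, $2\le p\le\infty$, and let $0\le\gamma\le1$. Define

$$\alpha=1-\frac1p,\qquad\theta=\frac{3+2\alpha}{6+2\alpha}=\frac{5p-2}{8p-2}\in\left[\frac47,\frac58\right],\qquad\omega(\beta)=\min\{\beta\gamma^{-3/8},\beta^\theta\}.$$

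For $\gamma=0$, this means $\omega(\beta)=\beta^\theta$. If $0<\beta\le1$, then $\beta\le\omega(\beta)\le1$, and

$$\beta\|\partial_nv\|\le C\left(\omega(\beta)\|v\|_\gamma+\omega(\beta)^2\right),\qquad v\in D(A),\quad\|Av\|_{L^p}\le2.\tag{17}$$

Indeed, if $\omega(\beta)=\beta\gamma^{-3/8}$, this follows from (12). Otherwise, Lemma 1, the bound $|\Sigma_r|\le Cr$, and Hölder's inequality give $\|\partial_nv\|\le C(r^{-3/2}\|v\|+r^\alpha)$, and we take $r=\beta^{1/(3+\alpha)}$.

For a regular decomposition, let $\mathcal D$ be the space of smooth functions with compact support in the union of the faces. Near the support of $q\in\mathcal D$, we use normal coordinates $x=x'+tn(x')$, $|t|<t_0$, in which $\Gamma_0$ is $\{t=0\}$. The Laplacian is the sum of $\partial_t^2$, a smooth multiple of $\partial_t$, and a tangential operator. Fix $\chi\in C_c^\infty(-t_0,t_0)$ equal to one near zero, and let

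$$\varphi_r=q(x')\chi(t/r)1_{\{t<0\}},\qquad0<r\le1 .$$

This function has zero normal derivative on both sides of $\Gamma_0$. Hence, $\varphi_r\in D(L)$, and, with $p'$ the exponent conjugate to $p$,

$$[\varphi_r]=q,\qquad\|L\varphi_r\|\le Cr^{-3/2},\qquad\|\varphi_r\|\le Cr^{1/2},\qquad\|\varphi_r\|_{L^{p'}}\le Cr^\alpha.\tag{18}$$

THEOREM 5. *Let $K$ be the closed unit ball of $L^p(\Omega)$, $2\le p\le\infty$, and let $0\le\gamma\le1$ and $0<\delta,\sigma\le1$. On every Lipschitz partition, $E_{\max}\le C\omega(\max\{\delta,\sigma\})$. If the decomposition is regular, then*

$$c\left(\sigma+\omega(\delta)\right)\le E_{\max}\le C\left(\sigma+\omega(\delta)\right).$$

*The constants depend only on $p$ and the decomposition.*

PROOF. *Upper bounds.* Let $\|U\|\le1$. Then $f$, $u-U$, $g^*$, and $\mu^*$ are bounded in $L^2$, uniformly in the parameters. By (9),

$$\|j\|+\delta\|g\|\le C(\delta+\sigma).\tag{19}$$

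Inequality (10) can be written as $\|y\|_\gamma^2\le(j-\delta g,\partial_ny)$. With (17), this gives $\|y\|_\gamma\le C\omega(\max\{\delta,\sigma\})$. The first assertion follows, since $E\le\|y\|_\gamma+C\|j\|$.

Now let the decomposition be regular, and write $\omega=\omega(\delta)$ and $b=\sigma+\omega\le2$. By (16) and Lemma 4 with $s=1/3$,

$$\delta|(g,\partial_ny)|\le\delta|(RNf,\partial_ny)|+\varepsilon^2|(S^{1/3}RS^{1/3}\mu,S^{1/3}Nh)|\le C\delta\|\partial_ny\|+C(\sigma\delta)^{5/6}\|h\|.$$

By (19), $\|y-e\|\le Cb$. Thus, (10) and (17) give

$$E^2\le C(bE+b^2)+C(\sigma\delta)^{5/6}\|h\|.$$

If $\omega=\delta^\theta$, then $\delta\le\omega^{8/5}$, and the last term is at most $Cb^{13/6}\le Cb^2$. Otherwise, $\gamma^{3/8}\ge\delta^{1-\theta}\ge\delta^{3/7}$, so that $\|h\|\le\gamma^{-1/2}E\le\delta^{-4/7}E$. The last term is then at most $C\sigma^{5/6}\delta^{1/6}E\le CbE$. In both cases, $E\le Cb$.

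*The lower bound $c\omega$.* Take $0\ne q\in\mathcal D$, and let

$$u^*=\chi(t)(tq+t^3q_1),\qquad q_1=-\tfrac16\,\partial_t\Delta(tq)|_{t=0},\qquad U=u^*+\gamma A^2u^* .$$

Then $u^*\in C_c^\infty(\Omega)$, $\partial_nu^*=q$, and $\partial_nAu^*=0$. Scale $q$ so that $\|Au^*\|_{L^p}\le1/2$ and $\|U\|\le1$ for all $\gamma\in[0,1]$. With $f^*=Au^*$, we have $\lambda^*+\gamma f^*=0$. Thus, $(u^*,f^*)$ does solve Problem 1, and $\mu^*=0$.

Expanding $\mathcal J$ and using (5), we find that, on admissible triples, $\mathcal E$ differs by a constant from

$$\Phi=\frac12\|\tilde u-u^*\|^2+\frac\gamma2\|\tilde f-f^*\|^2+\delta(q,\tilde g-q)+\frac\delta2\|\tilde g-q\|^2+\frac1{2\sigma}\|[\tilde u]\|^2 .$$

Let $\rho=\max\{\gamma^{1/4},\delta^{1/(3+\alpha)}\}$, so that $\omega=\delta\rho^{-3/2}$. Set

$$v=-\tau t\chi(t/\rho)q,\qquad\tau=c_0\delta\rho^{-3}\le c_0\rho^\alpha .$$

Then $\partial_nv=-\tau q$, $\|v\|_\gamma^2\le C\tau^2\rho^3$, and $\|Av\|_{L^p}\le C\tau\rho^{-\alpha}\le Cc_0$. For a small fixed $c_0$, the triple $(u^*+v,f^*+Av,(1-\tau)q)$ is admissible and has

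$$\Phi\le C\tau^2\rho^3-\tfrac12\delta\tau\|q\|^2\le-c\omega^2 .$$

The minimizer therefore satisfies $\delta(q,g-q)\le-c\omega^2$. By (11) and (18),

$$c\omega^2\le C\delta\left(r^{-3/2}E+\min\{r^{1/2}\|h\|,r^\alpha\}\right),\qquad0<r\le1 .$$

If $\rho=\gamma^{1/4}$, take $r=\rho$; the right side is then at most $C\omega E$. Otherwise, $\delta\rho^\alpha=\omega^2$. With $r=\eta\rho$, the right side is at most $C\eta^{-3/2}\omega E+C\eta^\alpha\omega^2$, and we fix $\eta$ small. In both cases, $E\ge c\omega$.

*The lower bound $c\sigma$.* Take $0\ne\xi\in D(S)$, scaled so that $U=-N^\top\xi$ has norm one. Since $[U]=\xi\ne0$, this target has a positive distance $c_1$ from the compact set $A^{-1}K\subset L^2(\Omega)$. By (6), $(U-u^*,u^*)\ge0$. Hence, $(U-u^*,U)\ge c_1^2$ for every $\gamma$.

Comparison with the admissible triple $(u^*+\tau\sigma U,f^*,g^*+\tau\sigma S\xi)$, for a small fixed $\tau$, gives

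$$\mathcal J(u,f)-\mathcal J(u^*,f^*)\le-c_1^2\tau\sigma+C\tau^2\sigma+C\delta\le-c\sigma+C\delta .$$

By convexity and (8), the left side is at least $-E$. Thus, $c\sigma\le E_{\max}+C\delta$. We have already shown that $\delta\le\omega\le CE_{\max}$, so the proof is complete. ∎

### 3.2. The Leading Term for Attainable Targets

For box constraints and $\gamma=0$, the exponent in Theorem 5 is $5/8$. We now compute the corresponding coefficient for a class of attainable targets. For $|b|<1$, let

$$\mathcal Y(b)=\{Y\in L^2(\mathbb R):|b-Y''|\le1\},\qquad k(b)=\sup_{Y\in\mathcal Y(b)}\left\{Y'(0)-\frac12\int_{\mathbb R}Y^2dt\right\}.$$

On $\mathcal Y(b)$, we have $\|Y\|_{L^\infty}+\|Y'\|_{L^\infty}\le C(1+\|Y\|_{L^2})$, so $k$ is bounded. It is positive, as small multiples of a test function show. It is concave, hence continuous, because the constraint is jointly convex in $(b,Y)$. The substitutions $Y\mapsto r^2Y(\pm t/r)$ preserve $\mathcal Y(b)$ and give

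$$\inf_{Y\in\mathcal Y(b)}\left\{\frac12\int_{\mathbb R}Y^2dt+qY'(0)\right\}=-k(b)|q|^{5/4},\qquad q\in\mathbb R.\tag{20}$$

THEOREM 6. *Let the decomposition be regular, $\gamma=0$, and $K=\{f:|f|\le1\}$. Let $U=A^{-1}f^*$, where $f^*\in C(\overline\Omega)$ and $\max|f^*|<1$. Then, uniformly for $0<\sigma\le1$,*

$$\lim_{\delta\to0}\delta^{-5/4}\|u-U\|^2=\frac12\int_{\Gamma_0}k(f^*)\,|\partial_nU|^{5/4}\,d\Gamma .$$

PROOF. Fix $q\in\mathcal D$, and set

$$\rho=\delta^{1/4},\qquad I(q)=\int_{\Gamma_0}k(f^*)|q|^{5/4}d\Gamma,\qquad\mathcal C=\{v\in D(A):|f^*+Av|\le1\}.$$

The set $\mathcal C$ is convex and weakly compact in $D(A)$. Let $z$ minimize

$$\mathcal P(v)=\tfrac12\|v\|^2+\delta(q,\partial_nv)$$

over $\mathcal C$, and let $P(\delta)$ be the minimum. From $P(\delta)\le0$ and (17), we have $\|z\|=O(\rho^{5/2})$. We first find the behavior of $z$ and then compare it with $e$.

*Step 1: $\liminf\rho^{-5}P(\delta)\ge-I(q)$.* Let $F'$ be a neighborhood of $\operatorname{supp}q$ that is relatively compact in the union of the faces. The functions $\rho^{-2}z(x',\rho t)$, extended by zero for $|\rho t|\ge t_0$, are bounded in $L^2(F'\times\mathbb R)$. Let $Y$ be a weak limit along a sequence realizing the lower limit.

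By the form of the Laplacian in normal coordinates, $(\Delta z)(x',\rho t)\to\partial_t^2Y$ in distributions. These functions are uniformly bounded, so the convergence is also locally weak-$*$ in $L^\infty$. The constraint passes to the limit because $f^*$ is continuous. Thus, $Y(x',\cdot)\in\mathcal Y(f^*(x'))$ for almost every $x'$. By (4),

$$\frac{(q,\partial_nz)}\rho=\frac{(z,L\varphi_\rho)-(Az,\varphi_\rho)}\rho\longrightarrow\int_{F'}q\int_{-\infty}^0(\chi\,\partial_t^2Y-\chi''Y)\,dt\,d\Gamma=\int_{F'}q\,\partial_tY(x',0)\,d\Gamma .$$

Also, $\liminf\rho^{-5}\|z\|^2\ge\int_{F'}\int_{\mathbb R}Y^2$. The claim follows from (20).

*Step 2: a matching upper bound.* Let $\eta>0$. For each $x'\in\operatorname{supp}q$, there is $Y\in C_c^\infty(\mathbb R)$ such that

$$\sup_t|f^*(x')-Y''(t)|<1,\qquad\frac12\int_{\mathbb R} Y^2dt+q(x')Y'(0)<-k(f^*(x'))|q(x')|^{5/4}+\eta.\tag{21}$$

To obtain it, multiply a nearly optimal profile in (20) by a factor slightly less than one, apply a slowly varying cutoff, and mollify. The constraint remains strict because $|f^*(x')|<1$ and the profile and its derivative are bounded.

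By continuity, (21) holds with the same profile in a neighborhood of $x'$. Cover $\operatorname{supp}q$ by finitely many such neighborhoods, with profiles $Y_l$. Choose subordinate functions $0\le\zeta_l\in\mathcal D$ with $\sum_l\zeta_l\le1$ and with equality on $\operatorname{supp}q$. By convexity, $Y(x',t)=\sum_l\zeta_l(x')Y_l(t)$ satisfies (21) for every $x'$, the first inequality uniformly.

Let $v_\rho=\rho^2Y(x',t/\rho)$. Then $\Delta v_\rho=(\partial_t^2Y)(x',t/\rho)+O(\rho)$, so $v_\rho\in\mathcal C$ for small $\rho$, and

$$\limsup\rho^{-5}\mathcal P(v_\rho)\le-I(q)+\eta|\Gamma_0|.$$

With Step 1, this proves that $\delta^{-5/4}P(\delta)\to-I(q)$.

*Step 3: the size and concentration of $z$.* For every $\tau>0$,

$$P(\tau\delta)\le P(\delta)+(\tau-1)\delta(q,\partial_nz).$$

Every limit point $X$ of the bounded quantity $\delta^{-1/4}(q,\partial_nz)$ therefore satisfies $(\tau^{5/4}-1)I(q)+(\tau-1)X\ge0$ for all $\tau>0$. Differentiating at $\tau=1$ gives $X=-\frac54I(q)$. Consequently,

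$$\delta^{-5/4}\|z\|^2\to\tfrac12I(q).\tag{22}$$

The optimality of $z$ also gives $\frac12\|z-v_\rho\|^2\le\mathcal P(v_\rho)-P(\delta)$, so that $\limsup\delta^{-5/4}\|z-v_\rho\|^2\le2\eta|\Gamma_0|$. The functions $\delta^{-5/8}v_\rho$ are bounded in $L^2(\Omega)$, and the measures of their supports tend to zero. Since $\eta$ is arbitrary, $\delta^{-5/8}z\rightharpoonup0$. By the compactness of $N$,

$$\|Nz\|=o(\delta^{5/8}).\tag{23}$$

*Step 4: comparison with $e$.* Let $\delta\to0$ along any sequence, with arbitrary $\sigma\in(0,1]$. Here $u^*=U$ and $\mu^*=0$, so (9) gives $\|e\|\to0$ and $\|g\|\le\|g^*\|$. As $h$ is bounded, (11) with $\varphi\in C_c^\infty(\Omega\setminus\Gamma_0)$ shows that $h\rightharpoonup0$. Then (11) with general $\varphi$ shows that $g\rightharpoonup g^*$. In view of the bound on its norm, $g\to g^*$ in $L^2(\Gamma_0)$.

Test (7) with $(u-y+z,\ f^*+Az,\ g-\partial_n(y-z))$, and test the optimality condition for $z$ with $y\in\mathcal C$. Combining the two inequalities gives

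$$(e-z,y-z)\le\beta\|\partial_n(y-z)\|,\qquad\beta=\delta\|g-q\|.\tag{24}$$

Since $\mu=Ne$, (16) gives

$$y-z=(1+\sigma N^\top RN)(e-z)+N^\top j_1,\qquad j_1=\sigma RNz-\varepsilon^2SRNf .$$

By (16), (23), and Lemma 4 with $s=1/3$,

$$\|j_1\|\le\|Nz\|+C\varepsilon^{4/3}\le\|Nz\|+C\delta^{2/3}=o(\delta^{5/8}).$$

The operator $\sigma N^\top RN$ is nonnegative and uniformly bounded. For small $\delta$, (24) and (17) thus imply

$$\|e-z\|^2\le C\|e-z\|\|j_1\|+C\beta^{5/8}\left(\|e-z\|+\|j_1\|\right)+C\beta^{5/4},$$

with $C$ independent of $q$. It follows that

$$\limsup\delta^{-5/8}\|e-z\|\le C\|g^*-q\|^{5/8}.$$

Combine this with (22) and let $q\to g^*$. Since $\mathcal D$ is dense in $L^2(\Gamma_0)$ and $I$ is continuous there, the theorem follows. ∎

REMARK. For $b=0$, symmetry and convexity allow us to take $Y$ odd. Scaling then gives $k(0)=\frac45(5W_0)^{-1/4}$, where $W_0$ is the value of Fuller's problem [12] of minimizing $\int_0^\infty Y^2dt$ subject to $|Y''|\le1$, $Y(0)=0$, and $Y'(0)=1$.

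## 4. THE CHOICE OF THE PARAMETERS

For unconstrained controls, Theorem 3 shows that $E_{\max}\to0$ if and only if $\Theta\to0$. The two contributions to $\Theta$ are equal when $\delta=\gamma\sigma$. If $\gamma$ is fixed and the number of subdomains grows, with $M$ bounded, the condition is $\delta+\sigma=o(H)$. If the partition is fixed and $\gamma\to0$, it is

$$\delta=o(\gamma^{3/4})\qquad\text{and}\qquad\sigma=o(\gamma^{-1/4}).$$

In particular, $\sigma$ need not be small. This is consistent with the experiments in [1], where $\sigma=1.4$ and $\gamma=10^{-7}$, so that $\sigma\gamma^{1/4}\approx0.025$.

For box constraints and $\gamma=0$ on a regular decomposition, Theorem 5 shows that $E_{\max}=O(\eta)$ holds exactly when $\sigma=O(\eta)$ and $\delta=O(\eta^{8/5})$. For the targets of Theorem 6, any $\sigma\le1$ will do, but the restriction on $\delta$ remains unless $\partial_nU$ vanishes on the interface.

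All of these estimates concern exact minimizers; discretization and iteration errors are not included. We do not claim that the $H^1$ bounds of Theorem 4 are sharp, or that the two-sided bound of Theorem 5 extends to all Lipschitz partitions.

## REFERENCES

1. M. D. Gunzburger and J. Lee, A domain decomposition method for optimization problems for partial differential equations, *Computers Math. Applic.* **40**, 177–192, (2000).
2. M. Gunzburger, J. Peterson and H. Kwon, An optimization based domain decomposition method for partial differential equations, *Computers Math. Applic.* **37** (10), 77–93, (1999).
3. Q. Du and M. Gunzburger, A gradient method approach to optimization-based multidisciplinary simulations and nonoverlapping domain decomposition algorithms, *SIAM J. Numer. Anal.* **37**, 1513–1541, (2000).
4. L. S. Hou and J. Lee, A Robin-Robin non-overlapping domain decomposition method for an elliptic boundary control problem, *Int. J. Numer. Anal. Model.* **8**, 443–465, (2011).
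5. P. Ciarlet Jr., D. Lassounon and M. Rihani, An optimal control-based numerical method for scalar transmission problems with sign-changing coefficients, arXiv:2205.10170, (2022).
6. M. J. Gander and G. Leugering, Nonoverlapping domain decomposition of parabolic optimal control problems revisited: decompose-then-optimize versus optimize-then-decompose, preprint.
7. W. Gong, F. Kwok and Z. Tan, Convergence analysis of the Schwarz alternating method for unconstrained elliptic optimal control problems, arXiv:2201.00974, (2022).
8. G. Ciaramella, W. Gong, F. Kwok and Z. Tan, Uniform convergence of the Schwarz alternating method for optimal control problems, MOX Report 63/2026, Politecnico di Milano, (2026).
9. I. Babuška, The finite element method with penalty, *Math. Comp.* **27**, 221–228, (1973).
10. E. Casas, M. Mateos and J.-P. Raymond, Penalization of Dirichlet optimal control problems, *ESAIM Control Optim. Calc. Var.* **15**, 782–809, (2009).
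11. J.-L. Lions, *Perturbations Singulières dans les Problèmes aux Limites et en Contrôle Optimal*, Springer, Berlin, (1973).
12. A. T. Fuller, Study of an optimum non-linear control system, *J. Electronics and Control* **15**, 63–71, (1963).
13. A. Braides, *Γ-Convergence for Beginners*, Oxford University Press, Oxford, (2002).
14. D. Jerison and C. Kenig, The Neumann problem on Lipschitz domains, *Bull. Amer. Math. Soc.* **4**, 203–207, (1981).
15. G. Verchota, Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains, *J. Funct. Anal.* **59**, 572–611, (1984).
16. E. M. Stein, *Harmonic Analysis*, Princeton University Press, Princeton, (1993).
17. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, (1985).
18. W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, (2000).
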